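# Uncertainty Threshold and Delay Margin for Discrete-Time Systems with Colored Gaussian Multiplicative Input Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-square stabilization of $x_{k+1}=Ax_k+b_kBu_{k-d}$, where the scalar gain $b_k$ is stationary Gaussian with an arbitrary spectral density $f\not\equiv0$ and the controller observes past gains. A stabilizable pair with $\rho(A)>1$ tolerates every delay if and only if $\int\log f=-\infty$. When this integral is finite and $B$ has full row rank, we obtain two quantitative laws. First, if the gain has zero mean or a spectrum peaking at frequency zero, the largest tolerable growth rate is given by a reverse water-filling formula, up to a factor $(d+3)/(d+1)$ and an error bound valid for all spectra. The formula is asymptotically exact for long delays and sufficiently predictable gains. Second, the delay margin of a fixed plant is bounded on both sides through the spectral factor on the circle of radius $\rho(A)^{-2}$. These bounds agree to first order for spectra of fixed logarithmic shape and growing dynamic range.

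## I. INTRODUCTION

Feedback through a noisy gain can remove only a limited amount of instability. This is the uncertainty threshold principle of Athans, Ku and Gershwin [1], which Ranade and Sahai [2] developed into a control capacity for i.i.d. gains. An input delay lowers the threshold. For the system $x_{k+1}=ax_k+b_ku_{k-d}$ with a white gain of mean $\mu$ and variance $\sigma^2$, the Riccati theory of [3], [4] gives the stabilizability condition
$$a^{2d}(a^2-1)<\mu^2/\sigma^2. \tag{1}$$

Much less is known for colored gains. Our starting point is the paper of Li, Xu and Zhang [5], who considered the finite-horizon problem for a first-order moving-average gain with $d=0,1$ and asked about arbitrary delays. That noise model was studied further in [6]. Exact stabilizability conditions are given in [7] for a random finite impulse response whose responses to different inputs are uncorrelated. These methods rely on finite memory. We know of no counterpart of (1) for a general spectrum, even for $d=0$.

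The difficulty is that color acts in two opposite ways. It makes the gain predictable, but it also makes long fades more likely, and rare fades can dominate a second moment.

This paper treats a scalar Gaussian input gain with arbitrary spectral density and a deterministic state matrix. It makes three contributions.

- Theorem 1 bounds the threshold on both sides by reverse water-filling formulas, for every delay and every spectrum with $\log f\in L^1$. The two formulas coincide if the mean is zero or the spectrum peaks at zero.
- Theorem 2 shows that $\log f\in L^1$ is necessary and sufficient for a finite delay margin, for every stabilizable pair with $\rho(A)>1$.
- Theorem 3 identifies the quantity that replaces $\mu^2/\sigma^2$ in (1) for a fixed plant. It gives the first-order delay margin for band-limited noise over a vanishing white floor.

The sufficient conditions in Theorems 1 and 3 require $B$ to have full row rank. These two theorems give first-order estimates, and are not exact tests at given parameter values.

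Some ingredients have precedents. Predictability governs the capacity of noncoherent fading channels [8]. Spectral factors evaluated at unstable poles occur for additive colored noise [9]. Lemma 2 is a decoupling inequality in the spirit of [10], proved by the Gaussian case of the differentiation formula in [11].

Section II treats a fixed delay, Section III treats the maximal delay, and Section IV concludes.

*Notations:* An integral without limits is the average over $\omega\in[-\pi,\pi]$. We write $D=d+1$, $\log^+=\max(\log,0)$, $\rho(A)$ for the spectral radius, $'$ for transposition, and $\|X\|_p$ for the $L^p$ norm of a random variable. $T_N(g)$ is the $N\times N$ Toeplitz matrix with symbol $g$, and $\mathbf 1$ is the vector of ones. Suprema and lower limits of spectral densities are essential ones. A constant $C$ may change from line to line.

## II. FIXED DELAY CASE

Consider the system
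$$x_{k+1}=Ax_k+b_kBu_{k-d},\qquad k\ge0, \tag{2}$$
with deterministic $x_0$ and $u_{-d}=\dots=u_{-1}=0$. The real process $(b_k)_{k\in\mathbb Z}$ is stationary Gaussian with mean $\mu$ and
$$\operatorname{Cov}(b_k,b_{k+j})=\int e^{ij\omega}f,\qquad 0<\int f<\infty .$$
Let $\mathcal F_k=\sigma(b_j:j\le k)$. As in [5], $u_k$ must be $\mathcal F_{k-1}$-measurable. The system is *mean-square stabilizable* if, for every $x_0$, some such control gives $E|x_k|^2+E|u_k|^2\to0$.

**Problem 1:** Given $d$, $\mu$ and $f$, find how large $\rho(A)$ may be.

Following [2], we remove the plant by considering
$$y_0=1,\qquad y_{k+1}=y_k+b_kv_k,\qquad v_k\ \text{is }\mathcal F_{k-D}\text{-measurable}. \tag{3}$$
Let $\lambda_d$ be the supremum of all $\lambda\ge0$ for which some $v$ gives $E(y_k^2+v_k^2)=O(e^{-\lambda k})$.

**Lemma 1:** If (2) is mean-square stabilizable, then $\log\rho(A)^2\le\lambda_d$. If $B$ has full row rank and $\log\rho(A)^2<\lambda_d$, then (2) is mean-square stabilizable.

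**Proof:** For the first claim we may assume $\rho(A)>1$. Take $\ell^*A=\alpha\ell^*$ with $|\alpha|=\rho(A)$, and $x_0$ with $\ell^*x_0\ne0$. Then $y_k=\operatorname{Re}(\alpha^{-k}\ell^*x_k/\ell^*x_0)$ satisfies (3) with the required decay.

For the second claim, run (3) on the shifted gains $(b_{k+d})$ and put $u_k=v_kB^+A^{k+d+1}x_0$, where $BB^+=I$. Then $x_{k+d}=y_kA^{k+d}x_0$. ∎

We use the following classical facts of prediction theory (see [12]).

- If $\int\log f=-\infty$, the gain is determined by its infinite past.
- Otherwise $b_k=\mu+\sum_{j\ge0}h_jw_{k-j}$, where the $w_k$ are independent standard Gaussians generating $(\mathcal F_k)$. The function $H(z)=\sum h_jz^j$ is outer, $|H|^2=f$ on the unit circle, and $h_0^2=\sigma^2:=\exp\int\log f$.
- For integrable $g\ge1$, we have $N^{-1}\log\det T_N(g)\to\int\log g$.
- If every $b_k$, $k\in\mathbb Z$, is observed in independent Gaussian white noise of variance $\theta$, the smoothing error has spectral density $\theta f/(\theta+f)$.

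The next lemma bounds the probability of an arbitrary pattern of fades. Put
$$c(\theta)=\frac12\int\log\Big(1+\frac f\theta\Big)+\frac{\mu^2}{2(\theta+\sup f)}. \tag{4}$$

**Lemma 2:** For every finite set $U\subset\mathbb Z$ and all $\theta_k>0$,
$$E\exp\Big(-\sum_{k\in U}\frac{b_k^2}{2\theta_k}\Big)\le\exp\Big(-\sum_{k\in U}c(\theta_k)\Big).$$

**Proof:** Let $T$ be the covariance of $(b_k)_{k\in U}$ and $\Theta=\operatorname{diag}(\theta_k)$. The left side equals
$$\det(I+\Theta^{-1}T)^{-1/2}\exp\big(-\tfrac12\mu^2\mathbf 1'(\Theta+T)^{-1}\mathbf 1\big). \tag{5}$$
The second factor is bounded by using $T\le(\sup f)I$.

For the first factor, set $J_\tau=\operatorname{diag}(\min(\tau,1/\theta_k))$. Then, for almost every $\tau$,
$$\frac{d}{d\tau}\log\det(I+J_\tau T)=\sum_{k:\,\tau<1/\theta_k}\big[T(I+J_\tau T)^{-1}\big]_{kk}.$$
Each summand is the conditional variance of $b_k$ given observations on $U$ with noise variances at least $1/\tau$. It is therefore at least the smoothing error variance $\int f/(1+\tau f)$. Integration over $\tau$ gives
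$$\log\det(I+\Theta^{-1}T)\ge\sum_k\int\log(1+f/\theta_k).\qquad∎$$

For the rest of this section assume $\log f\in L^1$. Define
$$\Lambda=\int\log^+(f/\sigma^2),\qquad f_s(\omega)=|H(e^{-s+i\omega})|^2\quad(s>0).$$
Thus $\log f_s$ is the Poisson integral of $\log f$ at radius $e^{-s}$. Let $\mathbf H_L=(h_{k-l})_{0\le k,l<L}$, with $h_j=0$ for $j<0$. For another spectral density $g$ we write $\sigma_g$, $\Lambda_g$ and $g_s$.

**Lemma 3:** We have $|\log(f_s/\sigma^2)|\le2\Lambda/s$. Both $\|\mathbf H_L/\sigma\|^2$ and $\|\sigma\mathbf H_L^{-1}\|^2$ are at most $e^{4\sqrt{L\Lambda}}$.

**Proof:** The positive and negative parts of $\log(f/\sigma^2)$ each have integral $\Lambda$. The Poisson kernel has oscillation $2/\sinh s\le2/s$. This proves the first claim.

Conjugation by $\operatorname{diag}(e^{-sk})$ turns $\mathbf H_L^{\pm1}$ into the Toeplitz matrix of $H(e^{-s}z)^{\pm1}$. Hence both squared norms are at most $e^{2Ls+2\Lambda/s}$. Take the infimum over $s$. ∎

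For $\nu\in[0,\infty]$, introduce the reverse water-filling value
$$\Psi_d(\nu)=\inf_{\theta\ge\sigma^2}\Big\{\frac1D\log\frac\theta{\sigma^2}+\frac12\int\log^+\frac f\theta+\frac{\mu^2}{2(\theta+\nu)}\Big\}, \tag{6}$$
and put
$$\Psi^-=\Psi_d(\sup f),\qquad \Psi^+=\Psi_d\big(\liminf_{\omega\to0}f(\omega)\big).$$

**Remark 1:** Think of a fade that holds $b_k^2$ near $\theta$. The first term in (6) is the contraction per step still available to the controller. The other two measure how unlikely the fade is. For white noise and large $|\mu|$, (6) is $D^{-1}\log(\mu^2/\sigma^2)$ to first order, in agreement with (1).

**Theorem 1:** There is an absolute constant $C$ such that, for every $d\ge0$, every $\mu$ and every $f$ with $\log f\in L^1$,
$$\lambda_d\le\Big(1+\frac2D\Big)\Psi^++4\sqrt{\frac\Lambda D}+\frac{C+2\log D}{D}, \tag{7}$$
$$\lambda_d\ge\Psi^--C\Big(\frac{\Psi^-(\Psi^-+\Lambda)}{D}\Big)^{1/3}-\frac{\log D}{D}. \tag{8}$$

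**Proof:** *"Necessity", inequality (7).* Fix $\theta>0$, a square-integrable control in (3), and $N=JD$. Write $b=(b_0,\dots,b_{N-1})'$ and $T=T_N(f)$. Define a probability measure by $d\mathbb Q=Z^{-1}e^{-|b|^2/2\theta}d\mathbb P$. Jensen's inequality gives
$$\log Ey_N^2\ge\log Z+E_{\mathbb Q}\log y_N^2. \tag{9}$$

Put
$$\ell=\int\log(1+f/\theta),\qquad V_N=\frac{\mu^2}{N}\mathbf 1'(\theta I+T)^{-1}\mathbf 1 .$$
By (5), $-N^{-1}\log Z=(\ell+V_N)/2+o(1)$. Since $T_N(\theta+f)^{-1}\le T_N(1/(\theta+f))$ and the Fejér kernel concentrates at zero,
$$\limsup V_N\le V:=\frac{\mu^2}{\theta+\liminf_{\omega\to0}f}.$$
Under $\mathbb Q$, the vector $b$ has covariance at most $\theta I$ and mean $\mu\theta(\theta I+T)^{-1}\mathbf 1$. Hence
$$E_{\mathbb Q}|b|^2\le N\theta(1+V_N). \tag{10}$$

The measure $\mathbb Q$ is the law of the gains given that observations of $b_0,\dots,b_{N-1}$ in noise of variance $\theta$ all equal zero. Given $\mathcal F_{jD-1}$, the block $(b_{jD},\dots,b_{jD+d})$ is therefore Gaussian under $\mathbb Q$, say with mean $m_j$ and covariance $\Sigma_j$.

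Conditioning on noisy observations at all times can only reduce this covariance. So $\Sigma_j$ dominates the block prediction error covariance of a process with spectrum $g=\theta f/(\theta+f)$.

We have $\Lambda_g\le\Lambda$. Indeed, $\log f=\log g+\log(1+f/\theta)$. The last term is increasing in $f$, so its average on $\{g>\sigma_g^2\}$, a superlevel set of $f$, is at least its overall average. Lemma 3 now gives
$$\Sigma_j\ge\kappa I,\qquad \kappa=\sigma^2e^{-\ell-4\sqrt{D\Lambda}}\le\theta .$$

The vector $v$ of the $D$ inputs in the block is $\mathcal F_{jD-1}$-measurable. Consequently
$$E_{\mathbb Q}[y_{(j+1)D}^2\mid\mathcal F_{jD-1}]\ge(y_{jD}+v'm_j)^2+\kappa|v|^2\ge\frac{y_{jD}^2}{1+|m_j|^2/\kappa}.$$
Every Gaussian variable $X$ satisfies $E\log X^2\ge\log EX^2-C$, because Gaussian densities with second moment one are uniformly bounded on $[-\frac12,\frac12]$. Apply this conditionally and sum over $j$. Concavity and (10) give
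$$E_{\mathbb Q}\log y_N^2\ge-J\big[C+\log\big(1+D\theta(1+V_N)/\kappa\big)\big].$$
Insert this in (9), let $N\to\infty$, and use $\log(1+V)\le V$:
$$\lambda_d\le\Big(1+\frac2D\Big)\frac{\ell+V}2+\frac1D\Big[\log\frac\theta{\sigma^2}+4\sqrt{D\Lambda}+\log D+C\Big].$$
Finally replace $\theta$ by $D\theta$ and use $\log(1+x/D)\le\log^+x+1/D$. The infimum over $\theta\ge\sigma^2$ gives (7).

*"Sufficiency", inequality (8).* The controller predicts several delays ahead and chooses when to act.

*Step 1: the schedule.* Fix an integer $n\ge1$ and put
$$W=\lceil D/n\rceil,\qquad M=1+\lceil d/W\rceil,\qquad L=(n+1)MW .$$
Then $M\le n+1$, $D\le MW\le(1+2/n)D$ and $L\le6nD$. Set
$$\eta=8(n+1)L\sigma^2e^{4\sqrt{L\Lambda}},\qquad\langle z\rangle=1+|z|^2/\eta .$$

Divide time into frames of length $L$, and each frame into cells of length $W$. The first $M$ cells of a frame are idle and the other $nM$ are active.

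In a frame starting at $t$, let $\hat b_k=E[b_k\mid\mathcal F_{t-1}]$ and $e_k=b_k-\hat b_k$. The error vectors $e$ of different frames are independent. Lemma 3 gives $E|e|^2\le\eta/(8(n+1))$, and therefore
$$E\exp\big(2(n+1)|e|^2/\eta\big)\le2. \tag{11}$$

Split the active cells $U$ into $M$ classes according to their index modulo $M$. Select a class maximizing $\prod\langle\hat b_U\rangle$. On each selected cell apply
$$v_U=-\frac{y\,\hat b_U}{\eta+|\hat b_U|^2},$$
where $y$ is the state at the start of the cell. Apply zero elsewhere. This control is admissible, since selected cells are separated by at least $d$ instants and every frame begins with at least $D$ idle instants.

*Step 2: a pathwise bound.* By Cauchy–Schwarz and $\langle b_U\rangle\le2\langle\hat b_U\rangle\langle e_U\rangle$, a selected cell multiplies $y^2$ by
$$\Big(\frac{\eta-\hat b_U'e_U}{\eta+|\hat b_U|^2}\Big)^2\le\frac{\langle e_U\rangle}{\langle\hat b_U\rangle}\le\frac{2\langle e_U\rangle^2}{\langle b_U\rangle}. \tag{12}$$
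The selected product of the $\langle\hat b_U\rangle$ is at least the geometric mean over the $M$ classes. Thus a frame multiplies $y^2$ by at most
$$2^ne^{2|e|^2/\eta}\prod_{U\text{ active}}\langle b_U\rangle^{-1/M}.$$
Let $\Pi\le1$ be the product of $\langle b_U\rangle^{-1/M}$ over the active cells of the first $J$ frames. Hölder's inequality and (11) give
$$Ey_{JL}^2\le2^{(n+1)J}(E\Pi)^{n/(n+1)}. \tag{13}$$
Inside a frame, the same Cauchy–Schwarz estimate gives $y_k^2+\eta v_k^2\le2y_t^2e^{|e|^2/\eta}$, with $e$ independent of $y_t$. So it suffices to bound (13).

*Step 3: the fades.* Let $\tau$ have the Gamma law with shape $1/M$ and scale one. Then $\langle z\rangle^{-1/M}=Ee^{-\tau|z|^2/\eta}$. Use an independent copy of $\tau$ for each cell and apply Lemma 2:
$$E\Pi\le\big(Ee^{-Wc(\eta/2\tau)}\big)^{nMJ}.$$

Put $R=D\Psi^-$ and $R_1=R-\log(\eta/\sigma^2)$. By (6) and the monotonicity of $c$, we have $Dc(\theta)\ge R-\log^+(\theta/\sigma^2)$ for all $\theta>0$. Since $W\ge D/M$,
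$$Wc(\eta/2\tau)\ge\frac1M\max\{0,\,R_1-\log^+(1/\tau)\}.$$
The density of $\tau$ is at most $(2/M)\tau^{1/M-1}$. If $R_1\ge0$, splitting the integral at $e^{-R_1}$ and at $1$ gives
$$Ee^{-Wc(\eta/2\tau)}\le(3+2R)e^{-R_1/M}.$$
This bound is trivial if $R_1<0$.

Substitute in (13), and use $\frac{D}{MW}\frac{n^2}{(n+1)^2}\ge1-\frac4n$. We obtain
$$D\lambda_d\ge R-\frac{4R}n-10\sqrt{nD\Lambda}-(n+1)\log(3+2R)-\log(192n^2D).$$
Let $Y=(R(R+D\Lambda))^{1/3}$. If $R\le Y$, then (8) follows from $\lambda_d\ge0$. Otherwise $R>Y\ge R^{2/3}>1$, and we take $n=\lceil R/Y\rceil$. Then $R/n\le Y$, $nD\Lambda\le2Y^2$ and $n\le2R^{1/3}$. Hence $D\lambda_d\ge R-CY-\log D$, which is (8). ∎

**Corollary 1:** Let $\log f\in L^1$, and suppose that $\mu=0$ or $\liminf_{\omega\to0}f=\sup f$. Write $\Psi=\Psi^-=\Psi^+$. Then
$$\Psi-C(1+\Psi^{2/3})\le\lambda_d\le\frac{d+3}{d+1}\,\Psi+C(1+\Psi^{1/2})$$
with $C$ absolute. Moreover, $\lambda_d/\Psi\to1$ along any sequence of such noises and delays for which
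$$d\to\infty\qquad\text{and}\qquad\frac{D\Psi}{\sqrt{D\Lambda}+\log D}\to\infty .$$

**Proof:** For $\theta\ge\sigma^2$ we have $\Lambda\le\log(\theta/\sigma^2)+\int\log^+(f/\theta)$. Hence $\Lambda\le2D\Psi$, and both claims follow from (7) and (8). ∎

**Remark 2:** Take $\mu=0$ and
$$f=e^K\ \text{ for }|\omega|\le\pi\beta,\qquad f=1\ \text{ elsewhere}. \tag{14}$$
Then $\Lambda=\beta(1-\beta)K$ and $\Psi=(1-\beta)K\min(\beta/2,1/D)$. Suppose $D\to\infty$, $K/\log D\to\infty$, and $\beta D$ stays between positive constants. Corollary 1 gives
$$\lambda_d\sim K\min(\beta/2,\,1/D).$$
In this regime the threshold is, to first order, independent of the delay until the delay reaches two coherence times, $D=2/\beta$.

**Remark 3:** If $\log f\in L^1$ and $f(\omega)\to\infty$ as $\omega\to0$, as for long-memory noise, then (7) does not contain $\mu$. In contrast with (1), raising the nominal gain cannot make the threshold arbitrarily large.

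## III. MAXIMAL DELAY CASE

Now fix a pair $(A,B)$, stabilizable in the deterministic sense, with $a=\rho(A)>1$. A control that works for some delay can be reproduced with any smaller delay.

**Problem 2:** Find the supremum $d_{\max}$ of the delays for which (2) is mean-square stabilizable.

**Theorem 2:** For every stabilizable pair with $\rho(A)>1$, we have $d_{\max}=\infty$ if and only if $\int\log f=-\infty$. In that case $u_k$ can be computed from $x_0$ and $b_0,\dots,b_{k-1}$ alone.

**Proof:** *"Necessity".* Suppose $\log f\in L^1$. Taking $\theta=D\sigma^2$ in (6) shows that $\Psi^+\to0$ as $d\to\infty$. By (7), $\lambda_d\to0$, and Lemma 1 gives $d_{\max}<\infty$.

*"Sufficiency".* Fix $d$. Choose a matrix $F$ and an integer $q\ge1$ with $\|(A+BF)^qA^d\|\le1/4$. Apply no input before a time $t_0$, and then work in periods of length $d+q$.

In a period starting at $t$, let $\hat b_k=E[b_k\mid b_0,\dots,b_{t-1}]$ and $e_k=b_k-\hat b_k$. The first $d$ inputs of the period are zero. The input acting at time $k=t+d+j$, $0\le j<q$, is
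$$\frac{\hat b_k}{\eta+\hat b_k^2}\,F(A+BF)^jA^dx_t,$$
with $\eta>0$ to be chosen. This is admissible. By (12), applied to single instants,
$$|x_{t+d+q}|\le|x_t|\,e^{|e|^2/\eta}\Big(\frac1{32}+C_1\sum_k\langle b_k\rangle^{-1}\Big)^{1/4}. \tag{15}$$
The sum is over the $q$ active instants, and $C_1$ does not depend on $\eta$ or $t_0$.

As in Step 3 above, Lemma 2 gives, for every finite set $U$,
$$E\prod_{k\in U}\langle b_k\rangle^{-1}\le\delta^{|U|},\qquad\delta=\int_0^\infty e^{-\tau-c(\eta/2\tau)}\,d\tau .$$
Since $f\not\equiv0$, we have $\delta\to0$ as $\eta\to0$. Choose $\eta$ so that $1/32+C_1q\delta\le1/4$. On expanding the product, we see that the product of the parentheses in (15) over $J$ periods has expectation at most $4^{-J}$.

The gain is determined by its infinite past, so $E|e|^2\to0$ as $t\to\infty$. Choose $t_0$ so that $Ee^{4|e|^2/\eta}\le2$ in every period. Errors of different periods are independent. Cauchy–Schwarz now yields
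$$E|x_{t_0+J(d+q)}|^2\le2^{-J/2}|x_{t_0}|^2 .$$
Within a period, states and inputs are bounded by a constant times $|x_t|e^{|e|^2/\eta}$, and $e$ is independent of $x_t$. Hence (2) is mean-square stabilizable. ∎

Assume from now on that $\log f\in L^1$. For a fixed plant, $d_{\max}$ may be of the same order as $\Lambda$, and then the errors in Theorem 1 are not negligible. In that range $\sigma^2$ must be replaced by a quantity depending on frequency. Define
$$\tilde f(\omega)=\frac{f(\omega)}{|H(a^{-2}e^{i\omega})|^2},\qquad\tilde\mu=\frac\mu{H(a^{-2})},\qquad\mathcal S=\tilde\mu^2+\int\tilde f .$$
Let $\tilde c$ be the function (4) formed with $\tilde f$ and $\tilde\mu$. Since $\int\log\tilde f=0$, we have $\mathcal S\ge1$.

**Remark 4:** For white noise, $\mathcal S=1+\mu^2/\sigma^2$, so (16) below is the counterpart of (1).

**Theorem 3:** Let $a=\rho(A)>1$ and $\log f\in L^1$. There is a constant $C$, depending only on $a$, with the following properties. If (2) is mean-square stabilizable, then
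$$a^{2D}\le CD^{31}\mathcal S. \tag{16}$$
Conversely, (2) is mean-square stabilizable if $B$ has full row rank and
$$\tilde c\big(Ca^{2D}(1+\log\mathcal S)^2\big)\ge c_a:=6+24\log(2a). \tag{17}$$

**Proof:** Constants in this proof depend only on $a$. Put $\lambda=\log a^2$. We begin with two facts.

The first is
$$\Lambda\le C\log(1+\mathcal S). \tag{18}$$
Indeed, $\log(f/\sigma^2)$ has mean zero and $L^1$ norm $2\Lambda$. The Poisson kernel of radius $a^{-2}$ is at least $\tanh(\lambda/2)$, so it contracts the $L^1$ norm of a mean-zero function by the factor $1-\tanh(\lambda/2)$. Hence
$$2\Lambda\tanh(\lambda/2)\le\int|\log\tilde f|=2\int\log^+\tilde f\le2\log(1+\mathcal S).$$

The second fact bounds the effect of an input sequence by its exposure to the innovations. For $s>0$, put
$$p(z)=\frac1{H(e^{-s}z)}=\sum_{i\ge0}p_iz^i,\qquad\gamma(z)=p(z)H(1/z)=\sum_{l\in\mathbb Z}\gamma_lz^l .$$
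Then $|\gamma|^2=f/f_s$ on the unit circle, and $|\gamma|=1$ on $|z|=e^{s/2}$. For a bounded sequence $\zeta$ and a finitely supported sequence $v$, define
$$(\mathcal P\zeta)_j=\sum_ip_i\zeta_{j+i},\qquad(\mathcal Gv)_l=\sum_kh_{k-l}v_k,\qquad\mathcal N(v)=\sum_{l\in\mathbb Z}e^{sl}(\mathcal Gv)_l^2 .$$
Note that $(\mathcal Ph_{\cdot-l})_j=\gamma_{l-j}$. If $v$ is supported on $k\ge k_0$, then
$$(v'\zeta)^2\le\mathcal N(v)\sum_{j\ge k_0}e^{-sj}(\mathcal P\zeta)_j^2. \tag{19}$$
To see this, write $\sum v_kz^k=p(z)\sum_{j\ge k_0}q_jz^j$. Then $v'\zeta=\sum q_j(\mathcal P\zeta)_j$. Parseval's identity on $|z|=e^{s/2}$ gives $\mathcal N(v)=\sum e^{sj}q_j^2$. So (19) is the Cauchy–Schwarz inequality.

*"Necessity".* By Lemma 1, it suffices to prove $\lambda_d<\lambda$ when $a^{2D}\ge D^{31}\mathcal S$ and $D$ is large in terms of $a$. Then $\Lambda\le CD$ by (18). Put
$$s=\lambda-1/D,\qquad L=D^4,\qquad N=JL,$$
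and let $J\to\infty$.

*Step 1: capping the spectrum.* Let $g=\min(f,D^2\mathcal Sf_\lambda)$. Then $\int\log(f/g)\le D^{-2}$, so $\Lambda_g\le CD$. For radii near $a^{-2}$ the Poisson kernel is bounded, and Lipschitz in the radius. Therefore $g_s\ge f_s/C$ and $f_s\ge f_\lambda/C$. Thus, with $\theta=CD^2\mathcal S\ge1$,
$$g\le\theta g_s,\qquad\mu^2\le\theta g_s(0). \tag{20}$$

Condition on $\mathcal F_{-1}$. The vector $b=(b_0,\dots,b_{N-1})'$ has conditional mean $\mu\mathbf 1+m^0$, where $E|m^0|^2=o(N)$. Restrict to the event $|m^0|^2\le2E|m^0|^2$, which has probability at least $1/2$.

Prediction error covariances are monotone in the spectrum. So the conditional density of $b$ is at least $(\sigma_g/\sigma)^N\ge e^{-N/D^2}$ times the density of
$$\mu\mathbf 1+m^0+\mathbf H_Nw. \tag{21}$$
Here $w$ is standard Gaussian. In (21) and in the rest of the necessity proof, $H,h,p,\gamma,\mathcal P,\mathcal G$ refer to $g$.

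Restrict $w$ to the event that all $|w_k|\ge D^{-2}$ and $|w|^2\le4N$. By Markov's inequality, this event has probability at least $\frac12(1-D^{-2})^N$. Condition on all $|w_k|$, so that only independent signs remain random. It suffices to show that, with $b$ given by (21),
$$E_{\rm signs}\,y_N^2\ge\exp\big(-N(s+CD^{-3/2})\big). \tag{22}$$
Indeed, (22) gives $\lambda_d\le\lambda-1/D+CD^{-3/2}<\lambda$.

*Step 2: bounds valid for all signs.* Extend $m^0$ and $w$ by zero. Divide time into $J$ blocks of length $L$. For a block starting at $t$, let $\bar w$ be the part of $w$ in the block, and set
$$m_k=\mu+m^0_k+\sum_{l<t}h_{k-l}w_l\qquad(k\ge t).$$
Let $\bar m$ be the restriction of $m$ to the block. Define
$$\chi=\sum_{r\ge0}e^{-r/L}(\mathcal Pm)_{t+r}^2+\theta L|\bar w|^2,$$
$$X=1+D^4\|\mathbf H_L^{-1}\|^2\big(|\bar m|+\|\mathbf H_L\|\,|\bar w|\big)^2 .$$
Both are determined by the signs before the block. We claim that, for large $N$ and every choice of signs,
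$$\sum_{\rm blocks}\chi\le CL^4\theta J,\qquad\sum_{\rm blocks}X\le Je^{CD^{5/2}}. \tag{23}$$

For the first bound, write
$$(\mathcal Pm)_{t+r}=\mu p(1)+(\mathcal Pm^0)_{t+r}+\sum_{l<t}\gamma_{l-t-r}w_l .$$
The first term has square at most $\theta$ by (20). The second contributes $o(N)$ to the sum. For fixed $r$, the third is the output of the filter $(\gamma_l1_{l<-r})$ applied to $w$. By (20), $|\gamma|\le\sqrt\theta$ on the unit circle, and $|\gamma_l|\le\min(\sqrt\theta,e^{-sl/2})$. So this filter has norm at most
$$\sqrt\theta+\sum_{l\ge-r}|\gamma_l|\le C(r+1)\sqrt\theta .$$
Summing over $t$ and $r$, with $|w|^2\le4JL$, proves the first bound.

For the second bound, $\bar m$ is the corresponding block of $b$ minus $\mathbf H_L\bar w$, and $\|\mathbf H_N\|^2\le\sup g$. Lemma 3 and (20) give
$$\mu^2+\sup g\le\sigma_g^2e^{CD},\qquad\|\mathbf H_L^{-1}\|^2\le\sigma_g^{-2}e^{CD^{5/2}} .$$
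The second bound follows.

Call a block *good* if $\chi\le L^5\theta$, and *bad* otherwise. By (23), at most $CD^{-4}J$ blocks are bad.

*Step 3: one block.* Condition on the earlier signs and number the instants of the block $0,\dots,L-1$. Let $y$ and $y^+$ be the states at its two ends. We show that
$$E(y^+)^2\ge X^{-L}y^2\ \text{ always},\qquad E(y^+)^2\ge\frac{e^{-sL}}{8X}\,y^2\ \text{ if the block is good}. \tag{24}$$

Let $E_l$ denote conditional expectation given the signs up to $l$. Then $E_{k-1}y_{k+1}^2\ge y_k^2/X$, because $b_k$ has conditional variance at least $\sigma_g^2D^{-4}$ and conditional mean at most $|\bar m|+\|\mathbf H_L\||\bar w|$ in modulus. This proves the first inequality.

For the second, put $\Delta_{-1}=E$ and $\Delta_l=E_l-E_{l-1}$ for $l\ge0$. Decompose the input vector of the block as $v=\sum_{l\ge-1}v^l$, where $v^l=\Delta_lv$. The delay forces $v^l$ to be supported on $k\ge l+D$ when $l\ge0$. Set
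$$S_l=(v^l)'E_lb,\qquad G_i=\sum_{l<i}(\mathcal Gv^l)_i .$$
Then
$$y^+=y+\sum_{l\ge-1}S_l+\sum_{i=0}^{L-1}w_iG_i. \tag{25}$$
Orthogonality of martingale differences gives
$$\Gamma:=\sum_{i\ge0}e^{si}EG_i^2=\sum_{l\ge-1}\Gamma_l,\qquad\Gamma_l=E\sum_{i>l}e^{si}(\mathcal Gv^l)_i^2 .$$

Let $l\ge0$. Apply (19) with $\zeta=h_{\cdot-i}$ and sum over $i\le l$:
$$\sum_{i\le l}e^{si}(\mathcal Gv^l)_i^2\le C\theta e^{-sD}\mathcal N(v^l)\le\tfrac12\mathcal N(v^l).$$
Hence $E\mathcal N(v^l)\le2\Gamma_l$.

Next apply (19) with $\zeta=m+\sum_{0\le i\le l}w_ih_{\cdot-i}$, which equals $E_lb$ on the block. We have $|(\mathcal P\zeta)_j|\le|(\mathcal Pm)_j|+\sqrt{\theta L}\,|\bar w|$. Since $s\ge1/L$ and $l+D\le2L$, we obtain
$$e^{sl}S_l^2\le Ce^{-sD}\chi\,\mathcal N(v^l).$$
On a good block,
$$Le^{-sD}\chi\le CD^{26}\mathcal Sa^{-2D}\le CD^{-5}.$$
So, by Cauchy–Schwarz and for large $D$,
$$\sum_{l\ge0}e^{sl/2}\|S_l\|_2\le\tfrac12D^{-2}\sqrt\Gamma. \tag{26}$$

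Applying $\Delta_i$ to (25) gives $w_iG_i=\Delta_iy^+-\sum_{l\ge i}\Delta_iS_l$. By the triangle inequality and orthogonality,
$$D^{-2}\sqrt\Gamma\le e^{sL/2}\|y^+\|_2+\sum_{l\ge0}e^{sl/2}\|S_l\|_2 .$$
With (26), this yields $\sqrt\Gamma\le2D^2e^{sL/2}\|y^+\|_2$.

On the block, $\mathcal Gv^{-1}=\mathbf H_L'v^{-1}$. Thus $|S_{-1}|\le|\bar m|\,\|\mathbf H_L^{-1}\|\sqrt\Gamma$. Taking expectations in (25) and using (26), we find
$$|y|\le2e^{sL/2}\|y^+\|_2\big(1+D^2|\bar m|\,\|\mathbf H_L^{-1}\|\big).$$
This proves (24).

*Step 4: joining the blocks.* Put $\phi=sL+\log(8X)$ on good blocks and $\phi=L\log X$ on bad ones. Each $\phi$ is determined before its block begins. Hence (24) gives $E[y_N^2e^{\sum\phi}]\ge1$. By (23), the bound on the number of bad blocks and concavity of the logarithm, every choice of signs satisfies
$$\sum\phi\le Ns+CJD^{5/2}+CL(D^{-4}J)D^{5/2}\le N(s+CD^{-3/2}).$$
This proves (22), and hence (16).

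*"Sufficiency".* Return to the spectrum $f$ and take $s=\lambda$. The numbers $a^l\gamma_l$ are the Fourier coefficients of the unimodular function $H(e^{-i\omega}/a)/H(e^{i\omega}/a)$. The Herglotz formula for $\log H$ bounds its derivative by $C\Lambda$. By Cauchy–Schwarz and (18),
$$\Omega:=\sum_la^l|\gamma_l|\le C(1+\log\mathcal S).$$
Since $\tilde c$ is decreasing, (17) with a large enough constant implies $\tilde c(\theta)\ge c_a$ for $\theta=64a^{2D}\Omega^2$.

The pulse $(p_i)$, ordered with information $\mathcal F_t$, can start at time $t+D$. Its total effect on $y$ is
$$(\mathcal Pb)_{t+D}=S_t+\sum_{l>t}\gamma_{l-t-D}w_l,\qquad S_t:=\tilde\mu+\sum_{l\le t}\gamma_{l-t-D}w_l. \tag{27}$$
The process $(S_t)$ is stationary Gaussian and adapted. Its spectral density $\hat f$ satisfies
$$|\hat f^{1/2}-\tilde f^{1/2}|\le\sum_{l>-D}|\gamma_l|\le a^D\Omega\le\sqrt\theta .$$
So $\theta+\hat f$ and $\theta+\tilde f$ agree within a factor of three. Lemma 2 and Markov's inequality give, for every finite set $U$,
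$$\mathbb P(S_t^2<\theta\ \text{ for all }t\in U)\le e^{-|U|(\tilde c(\theta)/3-2)}\le(2a)^{-8|U|}. \tag{28}$$

Let $z_0=1$. Put $\alpha_t=-z_t/S_t$ if $S_t^2\ge\theta$, and $\alpha_t=0$ otherwise. Define
$$z_t=z_{t-1}+\alpha_{t-1}S_{t-1}+w_t\sum_{0\le r<t}\alpha_r\gamma_{t-r-D},\qquad v_k=\sum_{0\le t\le k-D}\alpha_tp_{k-t-D}.$$
This control is admissible in (3). The variable $z_t$ is the error that has been revealed but not yet cancelled.

Iterating the recursion writes $z_t$ as a sum over paths from $0$ to $t$ with two kinds of steps:

- A *wait* $r\to r+1$ has the factor $1\{S_r^2<\theta\}$.
- A *jump* $r\to r'>r$ has a factor of modulus at most $|w_{r'}\gamma_{r'-r-D}|/\sqrt\theta$.

The jumps of a path end at distinct times, and $\|w_r\|_8<2$. By Hölder's inequality and (28), the $L^4$ norm of a path is at most the product of $(2a)^{-1}$ for each wait and $2|\gamma_{r'-r-D}|/\sqrt\theta$ for each jump.

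Weight a step of length $j$ by $a^j$. The total weight of all possible single steps is then at most
$$\frac12+\frac{2a^D\Omega}{\sqrt\theta}=\frac34 .$$
Since $\gamma$ is analytic in $1<|z|<a^2$, the total stays below one when the weights $a^j$ are replaced by $a_1^j$, for some $a_1\in(a,a^2)$. Hence $\sum a_1^t\|z_t\|_4<\infty$. Since $p$ is analytic in $|z|<a^2$, also $\sum a_1^k\|v_k\|_4<\infty$.

By (27) and the recursion, with absolute convergence in $L^2$,
$$1+\sum_kv_kb_k=1+\sum_t\alpha_t(\mathcal Pb)_{t+D}=\lim_{t\to\infty}z_t=0 .$$
Therefore $y_N=-\sum_{k\ge N}v_kb_k$ and $\|y_N\|_2=O(a_1^{-N})$. Thus $\lambda_d>\lambda$, and Lemma 1 completes the proof. ∎

**Corollary 2:** Let $B$ have full row rank and $a=\rho(A)>1$. Let $f=e^{K\varphi}$, where $\varphi$ is a fixed bounded even measurable function that is not almost everywhere constant. Then, uniformly in $\mu$ as $K\to\infty$,
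$$d_{\max}\sim\frac1{\log a^2}\,\log\Big(\frac{\mu^2}{H(a^{-2})^2}+\int\frac{f(\omega)}{|H(a^{-2}e^{i\omega})|^2}\Big).$$

**Proof:** We have $\tilde f=e^{K\psi}$, where $\psi$ is $\varphi$ minus its Poisson integral at radius $a^{-2}$. This function is nonzero and has mean zero, so $\kappa=\sup\psi>0$. Thus $\log\int\tilde f\sim K\kappa$, and $\mathcal S\to\infty$ uniformly in $\mu$. The upper bound follows from (16).

For the lower bound, it suffices by (17) to show that $\tilde c(\mathcal S^{1-\varepsilon})\ge c_a$ for each $\varepsilon\in(0,1)$ and all large $K$. If $\tilde\mu^2\ge4c_ae^{K\kappa}$, then $\mathcal S\le2\tilde\mu^2$, and the mean term of $\tilde c$ is eventually at least $c_a$. Otherwise $\mathcal S\le(4c_a+1)e^{K\kappa}$, and the integral term grows at least linearly in $K$. ∎

**Remark 5:** Take (14) with $\mu=0$ and fixed $\beta\in(0,1/2)$. The supremum of $\psi$ is approached at the band edge, and Corollary 2 gives
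$$d_{\max}\sim\frac K{\log a^2}\Big[1-\frac1\pi\arctan\Big(\frac{a^2+1}{a^2-1}\tan\pi\beta\Big)\Big].$$
As $a\to\infty$ the bracket tends to $1-\beta$, which matches the value of $\Psi$ in Remark 2.

## IV. CONCLUSIONS

For an observed scalar Gaussian input gain with a nonzero spectral density, Szegő's condition decides whether a stabilizable plant with $\rho(A)>1$ has a finite delay margin. For fully actuated plants, the threshold and the margin follow explicit spectral formulas, exact to first order in the regimes of Corollaries 1 and 2.

Several questions remain open. For a fixed small delay, the factor $(d+3)/(d+1)$ leaves the leading constant undetermined. The bounds of Theorem 1 can separate further when the mean is nonzero and the spectrum peaks away from zero. Sharp laws for underactuated plants, and for noise in the state matrix as in [5], are not established here.
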